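# Copies and gates in single-copy tomography of fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies of a fermionic Gaussian state are needed when each is measured separately by a circuit of limited size? For every budget of $G\ge 8m$ gates per copy, we give an adaptive protocol that learns every mixed Gaussian state on $m$ modes to purified distance $\varepsilon$, with probability $1-\delta$, from
$$O\!\left(\Big(m+\frac{m^3}{G}\Big)\frac{m^2+\log(1/\delta)}{\varepsilon^2}\right)$$
copies. It uses nearest-neighbor matchgates and no ancillas. At $G=8m^2$ it strengthens the known cubic trace-distance bound to fidelity, with additive dependence on $\log(1/\delta)$. For large $m$ and small $\varepsilon$, we prove that the whole tradeoff is optimal up to a factor $\log m$. This holds even in trace distance, and even for circuits with arbitrary gates, arbitrary connectivity, ancillas and a terminal readout. The logarithm disappears for $G\ge m^2$, and for every $G\ge8m$ in purified distance when $\varepsilon\le c/\sqrt m$. In particular, the cubic rate requires $\Omega(m^2/\log m)$ gates per copy. The gate count must include any feed-forward within a copy. Classical processing between copies is unrestricted and is treated as exact.

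## 1 Introduction

A fermionic Gaussian state on $m$ modes has $O(m^2)$ parameters, and order $m^3/\varepsilon^2$ separately measured copies are necessary and sufficient to learn it. The protocols with this rate rotate each copy into an estimated mode basis. A general rotation of that kind takes order $m^2$ gates, far more than is needed to read out the modes. The copy count therefore leaves open what a small detector can achieve.

Nearly pure modes are the obstacle. A rare excitation is easy to see once its mode has been isolated, but it is masked when that mode is mixed with noisy ones. A detector with $G$ gates can isolate about $G/m$ generic modes. The questions are whether partial isolation is enough to learn the state, and whether a non-Gaussian circuit could do better.

Bittel, Mele, Eisert and Leone obtained a single-copy bound of $O(m^4\varepsilon^{-2}\log(m^2/\delta))$ [1]. Chen and coauthors showed that collective measurements need $\Theta((m^2+\log(1/\delta))/\varepsilon^2)$ copies [2], and Rubin proved the single-copy lower bound $\Omega(m^3/\varepsilon^2)$ [3]. Zhang gave a spectrum-uniform upper bound $\tilde O(m^3/\varepsilon^2)$ and left the rate for restricted local detectors open [4]. Rubin obtained $O(m^3/\varepsilon^2)$ with no logarithm [5, Theorem 2.2]. Both cubic upper bounds are stated in trace distance at success probability $2/3$. Amplifying them by repetition multiplies the cost by $\log(1/\delta)$.

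We determine the rate for every gate budget $G\ge8m$, up to one logarithm. With $8m^2$ gates, our protocol uses $O((m^3+m\log(1/\delta))/\varepsilon^2)$ copies and guarantees fidelity $1-\varepsilon^2$. Below that budget, copies and gates trade inversely. The lower bound comes from a more general statement about detectors with a limited list of settings, however complicated each setting may be.

The protocol uses the pair measurements in a pilot basis that appear in [4, 5]. Refining an estimated eigenbasis also underlies fidelity tomography of unstructured states [8]. Our analysis replaces relative matrix order by a Hellinger distance between covariances, which each round halves. This gives the additive confidence term and needs no regularizing channel.

The lower bound follows the Fisher-information and van Trees scheme of [3]. Near-vacuum states were used as hard instances in [6]; here they are hidden among maximally mixed modes. Combining concentration with a union bound over measurement settings is an idea of Lowe and Nayak [7]. The new ingredient is the required tail estimate: a fixed measurement is as informative as $k$ isolated modes with probability only $e^{-\Omega(mk)}$. We derive it from a volume identity on the isotropic Grassmannian.

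## 2 Model and results

Let $c_1,\dots,c_{2m}$ be Majorana operators, represented on $m$ qubits by the Jordan–Wigner map. The covariance of a state $\rho$ is $R_{ab}=\frac12\operatorname{Tr}(\rho c_ac_b)$. A matrix is *physical* if
$$R\ge0,\qquad R+R^T=I .$$
Every physical $R$ determines a unique even Gaussian state $\rho_R$. For canonical modes $a_i$, put $x=(a_1,\dots,a_m,a_1^\dagger,\dots,a_m^\dagger)$. The matrix $\langle x_u^\dagger x_v\rangle$ is $R$ written in another orthonormal basis, and suitable modes make it diagonal.

We write $\operatorname{Tr}$ for traces on Fock space and $\operatorname{tr}$ for traces of small matrices. The unmarked norm $\|\cdot\|$ is the operator norm. The trace distance and purified distance are
$$\mathsf T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1\ \le\ \mathsf P(\rho,\sigma)=\big(1-\|\sqrt\rho\sqrt\sigma\|_1^2\big)^{1/2}.$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

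A protocol measures a fixed number $N$ of copies, one at a time. Each measurement may depend on earlier outcomes and private randomness, and no quantum register is kept. A *$G$-gate measurement* appends ancillas in $|0\rangle$, applies at most $G$ two-qubit unitaries on arbitrary pairs and any one-qubit unitaries, and reads out in the computational basis. Put
$$L=m^2+\log(1/\delta).$$

**Theorem 1.** *Let $m\ge1$, $G\ge8m$, $0<\varepsilon\le1$ and $0<\delta\le1/3$. There is a protocol that, for every Gaussian state $\rho_R$, outputs a physical $\tilde R$ with $\mathsf P(\rho_R,\rho_{\tilde R})\le\varepsilon$ with probability at least $1-\delta$. It uses*
$$N=O\!\left(\Big(m+\frac{m^3}G\Big)\frac{L}{\varepsilon^2}\right)\tag{1}$$
*copies in $O(\log(2m/\varepsilon))$ adaptive rounds. Each copy is measured using at most $G$ nearest-neighbor matchgates and no ancillas.*

**Theorem 2.** *There is a universal $c>0$ such that the following holds for $m\ge256$, $0<\varepsilon\le c$ and $0<\delta\le1/3$. Suppose a protocol learns every $m$-mode Gaussian state to error $\varepsilon$ with probability at least $1-\delta$. Its output may be any density matrix. Then*
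$$N\ge c\,(m+\Xi)\,L/\varepsilon^2,\tag{2}$$
*where $\Xi$ depends on the allowed measurements and the error as follows.*

- *(a) For $G$-gate measurements with $G\ge m$ and error $\mathsf T$: $\ \Xi=m^3/(G\log m)$.*
- *(b) For $G$-gate measurements with $G\ge m$ and error $\mathsf P$, if $\varepsilon\le c/\sqrt m$: $\ \Xi=m^3/G$.*
- *(c) For measurements from a fixed list of $2^s$ finite-outcome POVMs and error $\mathsf T$: $\ \Xi=m^3/(m+s)$.*
- *(d) For unrestricted finite-outcome POVMs and error $\mathsf T$: $\ \Xi=0$.*

Thus (1) is optimal up to a constant in case (b), and in both distances when $G\ge m^2$. At constant confidence, the cubic rate needs $G=\Omega(m^2/\log m)$. On $O(m)$ qubits it therefore needs depth $\Omega(m/\log m)$, whatever the connectivity.

## 3 From covariance distance to state error

For positive semidefinite matrices define
$$h(R,R')^2=\max\sum_i\Big(\sqrt{R_{ii}}-\sqrt{R'_{ii}}\Big)^2,$$
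where the maximum is over orthonormal bases. This is the Bures distance in its measured form [9], but we need only the definition. In any basis and for any weights $0\le w_i\le1$, the triangle inequality gives
$$\Big(\sum_iw_iR_{ii}\Big)^{1/2}\le\Big(\sum_iw_iR'_{ii}\Big)^{1/2}+h(R,R').\tag{3}$$

**Lemma 3.** *Let $R,R'$ be physical and put $h=h(R,R')$.*

*(i) Some Hermitian $Y$ satisfies $\|Y\|\le1$, $\operatorname{tr}Y(R-R')=h^2$ and $\operatorname{tr}RY^2\le h^2$.*

*(ii) $\mathsf P(\rho_R,\rho_{R'})\le\frac\pi2h$.*

*Proof.* For (i), work in a maximizing basis and take $Y$ diagonal with entries
$$\frac{\sqrt{R_{ii}}-\sqrt{R'_{ii}}}{\sqrt{R_{ii}}+\sqrt{R'_{ii}}},\qquad 0/0:=0 .$$

For (ii), continuity lets us assume $R,R'>0$. Put $X=R'-R$ and $R_t=R+tX$, with eigenvalues $r_u$. In an eigenbasis of $R_t$, the symmetric-logarithmic-derivative Fisher information of the path $\rho_{R_t}$ is
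$$\mathcal F_t=\sum_{u,v}\frac{|X_{uv}|^2}{r_u(1-r_v)+r_v(1-r_u)};$$
see [10] and [4, Lemma 3]. With $r=r_u+r_v$, the denominator is at least $r(2-r)/2$. Its inverse is therefore at most $1/r+1/(2-r)$. The two resulting sums are equal, because $(I-R_t,X)=(R_t^T,-X^T)$ in the Majorana basis.

Let $W$ solve $R_tW+WR_t=X$. Then $\mathcal F_t\le2\operatorname{tr}XW$. In an eigenbasis of $W$ we have $X_{ii}=2W_{ii}(R_t)_{ii}$, so
$$\mathcal F_t\le\sum_i\frac{(R'_{ii}-R_{ii})^2}{(1-t)R_{ii}+tR'_{ii}}\le\frac{h^2}{t(1-t)} .$$
The last step uses $(\sqrt x+\sqrt y)^2\le((1-t)x+ty)/(t(1-t))$. The Bures angle is at most the path length $\frac12\int_0^1\sqrt{\mathcal F_t}\,dt\le\pi h/2$, and $\mathsf P$ is the sine of that angle. $\square$

## 4 A contracting measurement round

### 4.1 Fluctuations of quadratic observables

For a Hermitian matrix $Y$, let $\hat Y=\frac12\sum_{ab}Y_{ba}c_ac_b$. In a mode basis this reads $\hat Y=\sum_{uv}Y_{vu}x_u^\dagger x_v$. Its mean is $\operatorname{tr}YR$.

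**Lemma 4.** *If $\|Y\|\le1$ and $|t|\le1/6$, then*
$$\log\operatorname{Tr}\big(\rho_Re^{t\hat Y}\big)\le t\operatorname{tr}YR+2t^2\operatorname{tr}RY^2 .$$

*Proof.* Work in the Majorana basis and put $K=Y-Y^T$, so that $\hat Y=\frac12\operatorname{tr}Y+\frac12\hat K$. The counting-statistics formula for Gaussian states [11] is
$$\big[\operatorname{Tr}\rho_Re^{t\hat K/2}\big]^2=\det T,\qquad T=I-R+Re^{tK}.$$
Put $f=\log\det T$ and $\bar R=I-R$. Differentiating twice gives
$$f''=\operatorname{tr}\big[T^{-1}Re^{tK}K\,T^{-1}\bar RK\big].$$
We have $T^{-1}R=R^{1/2}A_1R^{1/2}$ and $T^{-1}\bar R=e^{-tK}\bar R^{1/2}A_2\bar R^{1/2}$, where
$$A_1=\big(\bar R+R^{1/2}e^{tK}R^{1/2}\big)^{-1},\qquad A_2=\big(R+\bar R^{1/2}e^{-tK}\bar R^{1/2}\big)^{-1}.$$
Both matrices are positive, with norm at most $e^{|t|\|K\|}\le e^{1/3}$. With $W=R^{1/2}K\bar R^{1/2}$, this gives
$$f''=\operatorname{tr}(A_1WA_2W^\dagger)\le2\|W\|_F^2 .$$
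Since $R^T=\bar R$, the matrices $R^{1/2}Y\bar R^{1/2}$ and $R^{1/2}Y^T\bar R^{1/2}$ are transposes of each other. Hence $\|W\|_F^2\le4\operatorname{tr}RY^2$. The logarithm in the lemma has second derivative $f''/2\le4\operatorname{tr}RY^2$, and Taylor's theorem finishes the proof. $\square$

### 4.2 One sweep with a gate budget

Put $k=\min\{m,\lfloor G/(8m)\rfloor\}$. Fix a physical pilot $R_0$ and modes in which it is diagonal. For $i<j$, consider the four observables
$$a_i^\dagger a_j+\text{h.c.},\qquad -ia_i^\dagger a_j+\text{h.c.},\qquad a_i^\dagger a_j^\dagger+\text{h.c.},\qquad -ia_i^\dagger a_j^\dagger+\text{h.c.}$$
Their means give the real and imaginary parts of all entries of $R$ linking modes $i$ and $j$. The occupations give the diagonal. The remaining entries $R_{i,m+i}$ and $R_{m+i,i}$ vanish.

Partition the pairs into at most $m$ matchings, and cut each matching into groups of at most $k$ pairs. A *setting* measures one of the four observables, of the same type, on every pair of a group. Further settings measure the occupations, at most $k$ at a time. A *sweep* runs every setting once, each on a fresh copy. It uses at most $6m^2/k$ copies. Replacing the means by the outcomes gives an unbiased Hermitian estimate $R_{\rm raw}$.

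A quadratic observable on two modes is a function of the occupations of two rotated modes. Each setting is therefore an occupation measurement on at most $2k$ modes, specified by at most $4k$ orthonormal vectors in $\mathbb R^{2m}$. Givens rotations of adjacent coordinates carry these vectors to the first coordinate axes, with at most $2m-1$ rotations per vector. Each rotation is a gate $\exp(\theta c_ac_{a+1})$ on one qubit or two neighbors, as in [12]. A setting thus uses fewer than $8km\le G$ matchgates.

**Lemma 5.** *Suppose $h(R,R_0)\le\Delta$, and let $0<\eta<1$. From*
$$\nu=\big\lceil18432\,(7m^2+\log(1/\eta))/\Delta^2\big\rceil$$
*sweeps one can compute a physical $R_1$ with $h(R,R_1)\le\Delta/2$ with probability at least $1-\eta$.*

*Proof.* Define a symmetric convex body of Hermitian matrices and its dual norm:
$$\mathcal Y=\{Y:\ \|Y\|\le1,\ \operatorname{tr}R_0Y^2\le\Delta^2\},\qquad \|X\|_{\mathcal Y}=\max_{Y\in\mathcal Y}\operatorname{tr}YX .$$
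Let $R_{\rm av}$ be the average of the raw estimates. Choose a physical $R_1$ minimizing $\|R_1-R_{\rm av}\|_{\mathcal Y}$.

Fix $Y\in\mathcal Y$. Let $Y_\ell$ keep those real or imaginary parts of its entries that setting $\ell$ estimates. Then $\operatorname{tr}YR_{\rm raw}$ is a sum of independent measurement outcomes of the observables $\hat Y_\ell$. Every row of $Y_\ell$ has at most one nonzero entry. Hence $\|Y_\ell\|\le1$, the matrix $Y_\ell^2$ is diagonal, and
$$\sum_\ell\operatorname{tr}RY_\ell^2\le\sum_uR_{uu}(Y^2)_{uu}\le4\Delta^2 .$$
The last inequality is (3) with weights $(Y^2)_{uu}$, using that $R_0$ is diagonal. Lemma 4 at $t=1/384$ and Markov's inequality give
$$\Pr\big[\operatorname{tr}Y(R_{\rm av}-R)>\Delta^2/24\big]\le e^{-\nu\Delta^2/18432}.$$

By the volume argument, there is a set $\mathcal N\subset\mathcal Y$ of at most $5^{4m^2}\le e^{7m^2}$ points with $\mathcal Y\subset\mathcal N+\frac12\mathcal Y$. A union bound gives $\|R_{\rm av}-R\|_{\mathcal Y}\le\Delta^2/12$ with probability at least $1-\eta$. On that event, $\|R-R_1\|_{\mathcal Y}\le\Delta^2/6$.

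Put $h=h(R,R_1)$ and take $Y$ from Lemma 3(i) for the pair $R,R_1$. Applying (3) in an eigenbasis of $Y$ gives $\operatorname{tr}R_0Y^2\le(h+\Delta)^2$. So $\Delta Y/(h+\Delta)$ lies in $\mathcal Y$, and
$$\frac{\Delta h^2}{h+\Delta}\le\frac{\Delta^2}6 .$$
This is equivalent to $(h-\Delta/2)(h+\Delta/3)\le0$. $\square$

### 4.3 The complete protocol

*Proof of Theorem 1.* Start from $I/2$, whose $h$-distance to $R$ is at most $\sqrt{2m}$. Put
$$\Delta_j=2^{-j}\sqrt{2m},\qquad J=\big\lceil\log_2(2\sqrt{2m}/\varepsilon)\big\rceil .$$
For $j=0,\dots,J-1$, apply Lemma 5 to the current estimate with $\Delta=\Delta_j$ and $\eta=2^{j-J}\delta$. The failure probabilities sum to less than $\delta$. On success, the final distance is at most $\Delta_J\le\varepsilon/2$, and Lemma 3(ii) gives $\mathsf P\le\varepsilon$.

Since $\Delta_j^2\le2m$, rounding $\nu$ up costs at most a factor two. Also $\Delta_J>\varepsilon/4$. The number of sweeps is therefore at most
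$$C\sum_{j<J}\frac{L+J-j}{4^{J-j}\,\varepsilon^2}=O(L/\varepsilon^2).$$
Each sweep uses $6m^2/k=O(m+m^3/G)$ copies at most. $\square$

## 5 Information about hidden empty modes

From now on $m\ge256$. Set
$$d=2\lfloor m/4\rfloor,\qquad n=2(m-d),\qquad p=\mu/d,\qquad 1/m\le\mu\le1 .$$
Then $n\ge m\ge2d$. Write $c(w)=\sum_aw_ac_a$ for $w\in\mathbb C^{2m}$. The identity $\{c(w),c(w)^\dagger\}=2|w|^2$ gives $\|c(w)\|\le\sqrt2|w|$.

A *frame* is a Haar-random $O\in\mathrm O(2m)$ with columns $o_a$. It defines the modes $b_i=c(o_{2i-1}+io_{2i})/2$ for $i\le d$. For $S\subset[d]$, let $\rho_S$ have the modes in $S$ filled, the other $b$-modes empty, and the remaining $m-d$ modes maximally mixed.

For a POVM $\mathcal M=\{E_x\}$ define
$$q_S(x)=\operatorname{Tr}E_x\rho_S,\qquad B_S(x)_{ij}=\operatorname{Tr}\big(E_xb_j^\dagger\rho_Sb_i\big),\qquad Q_S=q_S+p\operatorname{tr}B_S .$$
The matrices $B_S(x)$ are positive semidefinite. They sum to the projector onto $\mathbb C^{[d]\setminus S}$, and $B_S(x)_{ii}=q_{S\cup\{i\}}(x)$ for $i\notin S$. The quantity that will control the information in one shot is
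$$g_S(\mathcal M,O)=p\sum_x\frac{\|B_S(x)\|_F^2}{Q_S(x)}\le\sum_x\operatorname{tr}B_S(x)=d-|S|,\tag{4}$$
where terms with $Q_S(x)=0$ are omitted. Reading the occupations of $k$ of the $b$-modes gives $g_\emptyset\ge k/2$.

### 5.1 A fixed tuple of outcomes

Fix $S$ and an integer $1\le k\le d-|S|$. Fix also positive definite operators $E_1,\dots,E_k$ and unit vectors $z_1,\dots,z_k\in\mathbb C^{[d]\setminus S}$. Put
$$\beta_{jl}=z_l^\dagger B_S(j)z_l\,/\,q_S(j),$$
where $B_S(j)$ and $q_S(j)$ are formed from $E_j$. Given $\Lambda\ge2048$, call the index $j$ *good* if
$$\beta_{jj}\ge\Lambda k\qquad\text{and}\qquad\sum_{l\ne j}\beta_{jl}\le\beta_{jj}.$$

**Lemma 6.** *The probability over $O$ that at least $k/2$ indices are good is at most $4^{nk}(2048/\Lambda)^{nk/256}$.*

*Proof.* Mixing the modes outside $S$ by a fixed unitary, and relabeling, preserves Haar measure. We may therefore assume that $S\cap[k]=\emptyset$ and that all $z_l$ lie in $\mathbb C^k$. Condition on $b_{k+1},\dots,b_d$. Let $\Pi$ be the projector fixing their occupations as in $\rho_S$.

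Write $b_i=c(v_i)/\sqrt2$ for $i\le k$. The $v_i$ are orthonormal and satisfy $v_i^Tv_l=0$. They span a uniformly random point of the compact complex manifold $\mathcal X$ of isotropic $k$-planes in $\mathbb C^{n+2k}$. Its dimension is $D=nk+\binom k2\le2nk$.

*A volume identity.* For any basis $v$ of a plane in $\mathcal X$, put
$$u=c(v_1)\cdots c(v_k)\Pi,\qquad \psi_j=E_j^{1/2}u .$$
These operators are nonzero and holomorphic in $v$. A change of basis multiplies them by its determinant. We therefore have well-defined forms on $\mathcal X$:
$$\omega=i\partial\bar\partial\log|v_1\wedge\dots\wedge v_k|^2,\qquad \omega_j=i\partial\bar\partial\log\|\psi_j\|_F^2 .$$
Both are pullbacks of Fubini–Study forms [13]. The form $\omega$ is Kähler and invariant, so $\omega^D$ is a multiple of the uniform measure. On a tangent vector, the Hermitian form of $\omega_j$ equals
$$\frac{\|\dot\psi_j\|_F^2}{\|\psi_j\|_F^2}-\frac{|\langle\psi_j,\dot\psi_j\rangle|^2}{\|\psi_j\|_F^4}\ \ge0 .\tag{5}$$

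The ratio $\|\psi_j\|_F^2/|v_1\wedge\dots\wedge v_k|^2$ is a smooth positive function on $\mathcal X$, so $\omega_j-\omega$ is exact. With $\bar\omega=k^{-1}\sum_j\omega_j$, Stokes' theorem gives $\int(\omega+\bar\omega)^D=2^D\int\omega^D$. Equivalently, if $\Omega\ge0$ is the matrix of $\bar\omega$ relative to $\omega$,
$$\mathbb E\det(I+\Omega)=2^D\le4^{nk}.\tag{6}$$
We show that $\Omega$ has many large eigenvalues whenever half the indices are good.

*Tangent directions.* Return to the orthonormal basis $v_i$. Identify $\mathbb C^n$ with the span of the last $n$ columns of $O$, and let $\gamma_1,\dots,\gamma_n$ be the corresponding Majorana operators. For $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb C^n)^k$, the vectors
$$v_i+t\xi_i-\tfrac{t^2}2\sum_l(\xi_i^T\xi_l)\,\bar v_l$$
span an isotropic plane. So $\xi$ is a tangent vector, and its squared $\omega$-length is $|\xi|^2$.

Let $\Pi'=\prod_{i\le k}b_i^\dagger b_i$. The anticommutation relations give
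$$\dot u\,\Pi'=\frac1{\sqrt2}\sum_ic(\xi_i)\,b_i^\dagger u=\frac{(-1)^{k+1}}{\sqrt2}\sum_ib_i^\dagger u\,c(\xi_i).$$
For $w\in(\mathbb C^n)^k$ take $\xi_i=\sum_l(z_l)_iw_l$, and define
$$y_{jl}=\frac{E_j^{1/2}\sum_i(z_l)_ib_i^\dagger u}{\|\psi_j\|_F},\qquad \zeta_j=\sum_ly_{jl}\,c(w_l).$$
Since $uu^\dagger$ is proportional to $\rho_S$, we have $\|y_{jl}\|_F^2=\beta_{jl}$. Right multiplication by $\Pi'$ cannot increase the Frobenius norm, so
$$\|\dot\psi_j\|_F^2/\|\psi_j\|_F^2\ge\tfrac12\|\zeta_j\|_F^2 .\tag{7}$$

*Counting large directions.* Define a linear map $K$ on $(\mathbb C^n)^k$ by
$$(Kw)_{ja}=\langle y_{jj}\gamma_a,\zeta_j\rangle/\beta_{jj}$$
for good $j$, and by zero for the other $j$. For any operators $y,\zeta$, the bound on $\|c(w)\|$ implies
$$\sum_a|\langle y\gamma_a,\zeta\rangle|^2\le2\|y\|_F^2\|\zeta\|_F^2 .\tag{8}$$
Combining (7), (8) and $\beta_{jj}\ge\Lambda k$ gives
$$\frac1k\sum_j\frac{\|\dot\psi_j\|_F^2}{\|\psi_j\|_F^2}\ge\frac\Lambda4|Kw|^2 .\tag{9}$$

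Let $r_0\ge nk/2$ be $n$ times the number of good indices. The diagonal entries of $K$ in the good rows equal one. Hence $\operatorname{tr}K=r_0$ and $\operatorname{rank}K\le r_0$. By (8), the block $(j,l)$ has squared operator norm at most $4\beta_{jl}/\beta_{jj}$. The second condition for goodness then gives $\|K\|_F^2\le8r_0$. If $r$ singular values of $K$ are at least $1/2$, then
$$r_0\le\|K\|_1\le r_0/2+\sqrt{8rr_0}.$$
Thus $r\ge r_0/32\ge nk/64$.

The map $w\mapsto\xi$ has squared Frobenius norm $nk$. At most $nk/128$ of its squared singular values exceed $128$. Consequently there is a subspace of dimension at least $nk/128$ on which
$$|Kw|^2\ge|w|^2/4,\qquad|\xi|^2\le128|w|^2 .$$
Impose also the $k$ linear conditions $\langle\psi_j,\dot\psi_j\rangle=0$. Since $n\ge256$, a subspace of dimension at least $nk/256$ remains. On it, (5) and (9) give
$$\bar\omega(\xi)\ge\frac\Lambda{16}|w|^2\ge\frac\Lambda{2048}|\xi|^2 .$$
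The first inequality also shows that $w\mapsto\xi$ is injective there. So $\Omega$ has at least $nk/256$ eigenvalues of size at least $\Lambda/2048$. Markov's inequality applied to (6) proves the lemma. $\square$

### 5.2 A fixed measurement

The summand in (4) is a Lipschitz function of $(q,B)$ on the cone $q\ge0$, $B\ge0$. Its derivative in $q$ has magnitude at most $1/p$. Its gradient in $B$ is $2pB/Q-p^2\|B\|_F^2I/Q^2$, which has operator norm at most $2$. Two POVMs with the same outcomes therefore satisfy
$$|g_S-g_S'|\le\sum_x\Big(\tfrac1p|q_S-q_S'|+2\|B_S-B_S'\|_1\Big).\tag{10}$$

**Lemma 7.** *There is a universal $C_0$ such that, for every finite-outcome POVM, every $S$ and every integer $k\ge1$,*
$$\Pr_O[g_S>C_0k]\le(\mu/2)^{mk/256}.$$

*Proof.* By (10) and Fatou's lemma, we may assume that all effects are positive definite. Put
$$\Lambda_0=4096\cdot40^{256},\qquad C_0=32\Lambda_0,\qquad\Lambda=\Lambda_0/\mu .$$
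By (4) we may assume $k\le d-|S|$. Drop the subscript $S$. Fix a $1/2$-net $\mathcal Z$ of the unit sphere of $\mathbb C^{[d]\setminus S}$ with $|\mathcal Z|\le25^d$.

Consider a frame with $g>C_0k$, and put $M_x=B(x)/Q(x)$. Note that $p\operatorname{tr}M_x\le1$. Sample an outcome $x$ together with an eigenvector of $M_x$, giving weight $pQ(x)\lambda^2/g$ to an eigenvector with eigenvalue $\lambda$. These weights sum to one. Round the eigenvector to $z\in\mathcal Z$, so that $z^\dagger M_xz\ge\lambda/2$.

This distribution has three properties. First,
$$\Pr[\lambda<2\Lambda k]\le\frac{2\Lambda kp}g\sum_x\operatorname{tr}B(x)\le\frac{2\Lambda_0k}g\le\frac1{16}.$$
Second, for every fixed unit vector $z'$,
$$\mathbb E\,\frac{z'^\dagger M_xz'}\lambda=\frac1g\sum_x(p\operatorname{tr}M_x)\,z'^\dagger B(x)z'\le\frac1g .$$
Third, the probability of the outcome $x$ is at most
$$\frac{\operatorname{tr}B(x)}g\le\sum_{i\notin S}q_{S\cup\{i\}}(x)\le2^{d-m}\operatorname{Tr}E_x ,$$
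because the states $\rho_{S\cup\{i\}}$ are $2^{d-m}$ times mutually orthogonal projectors.

Draw $k$ independent samples $(x_j,\lambda_j,z_j)$, and form $\beta_{jl}$ from the effects $E_{x_j}$. Then
$$\beta_{jj}\ge\lambda_j/2,\qquad\beta_{jl}/\beta_{jj}\le2z_l^\dagger M_{x_j}z_l/\lambda_j .$$
By independence and the second property, $\mathbb E\sum_{l\ne j}\beta_{jl}/\beta_{jj}\le2k/g\le1/16$. With the first property, each index is good with probability at least $7/8$. Hence at least half of the indices are good with probability at least $3/4$.

The third property now gives, for every frame,
$$\tfrac34\,\mathbf 1[g>C_0k]\le\sum_{x_1,\dots,x_k}\ \sum_{z_1,\dots,z_k\in\mathcal Z}\ \prod_j\big(2^{d-m}\operatorname{Tr}E_{x_j}\big)\ \mathbf 1[\text{at least }k/2\text{ are good}].$$
The weights on the right do not depend on the frame, and they sum to at most $50^{dk}$. Average over $O$ and apply Lemma 6 to each term. Since $d\le n/2$,
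$$\Pr[g>C_0k]\le\tfrac43\,50^{dk}4^{nk}\Big(\frac{2048\mu}{\Lambda_0}\Big)^{nk/256}\le40^{nk}\Big(\frac{2048\mu}{\Lambda_0}\Big)^{nk/256}=(\mu/2)^{nk/256}.$$
Finally, $n\ge m$. $\square$

### 5.3 All allowed measurements

For a class $\mathcal D$ of finite-outcome POVMs, define
$$\bar g=\max_S\ \mathbb E_O\sup_{\mathcal M\in\mathcal D}g_S(\mathcal M,O).$$
The supremum is taken after the frame is drawn, so it covers every adaptive choice of measurement.

**Lemma 8.** *Always $\bar g\le m$. If $|\mathcal D|\le2^s$, then*
$$\bar g\le C\Big(1+\frac s{m\log(2/\mu)}\Big).\tag{11}$$
*For $G$-gate measurements with $m\le G\le m^2$, (11) holds with $s=O(G\log m)$.*

*Proof.* The first claim is (4). For the second, take
$$k=\Big\lceil\frac{256(s+\log_2m)}{m\log_2(2/\mu)}\Big\rceil .$$
By Lemma 7 and a union bound, the supremum exceeds $C_0k$ with probability at most $1/m$. Thus $\bar g\le C_0k+1$.

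For circuits, discard the ancillas that meet no two-qubit gate; this does not change $g_S$. After merging one-qubit gates into their neighbors, at most $G+m$ gates act on at most $m+2G$ qubits. Round each gate to operator-norm precision $\eta/(G+m)$, where $\eta=1/(2m^2)$. Each gate then has polynomially many possible positions and values, so there are $2^{O(G\log m)}$ rounded circuits.

Rounding changes the circuit unitary by at most $\eta$. Hence $\sum_x|\operatorname{Tr}(E_x-E_x')W|\le2\eta\|W\|_1$ for every operator $W$. Apply this to $\rho_S$ and to each $b_j^\dagger\rho_Sb_i$. By (10), $g_S$ changes by at most $2\eta(1/p+2d^2)\le1$. $\square$

## 6 From information to copy lower bounds

### 6.1 The hard states

Let $A$ be a Hermitian $d\times d$ matrix with $\|A-pI\|\le p/2$. On the $b$-modes take the operator $\bigoplus_r\wedge^rA$, and leave the other modes maximally mixed. Call the result $\tilde\sigma_A$. Its normalization is
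$$\sigma_A=\tilde\sigma_A/Z_A,\qquad Z_A=\det(I+A)\in[1,e^{3/2}].$$
In the eigenmodes of $A$, with eigenvalues $a_i$, we have $\tilde\sigma_A=\sum_Sa^S\rho_S$, where $a^S=\prod_{i\in S}a_i$. So $\sigma_A$ is Gaussian. For fixed $A$, the frame rotated to these eigenmodes is again Haar-random.

Two states of this family with the same frame satisfy
$$\|A-A'\|_1\le14\,\mathsf T(\sigma_A,\sigma_{A'}),\qquad\mathsf T(\sigma_A,\sigma_{A'})\le4\sqrt\mu\ \mathsf P(\sigma_A,\sigma_{A'}).\tag{12}$$
For the first bound, the blocks with zero and one $b$-particles give
$$2\mathsf T\ge|1/Z_A-1/Z_{A'}|+\|A/Z_A-A'/Z_{A'}\|_1 .$$
Since $\operatorname{tr}A'\le3/2$, it follows that $\|A-A'\|_1/Z_A\le3\mathsf T$.

For the second bound, measure in a basis that diagonalizes $\sigma_A-\sigma_{A'}$ and respects the number of $b$-particles. Let $r_i,r_i'$ be the outcome probabilities, and let $\sum'$ run over outcomes with at least one particle. Both states are scalar on the zero-particle block, so $\mathsf T\le\sum'|r_i-r_i'|$. We also have $\sum'(r_i+r_i')\le3\mu$ and $\sum(\sqrt{r_i}-\sqrt{r_i'})^2\le2\mathsf P^2$. Cauchy–Schwarz gives $\mathsf T\le\sqrt{12\mu}\,\mathsf P$.

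Put $\tilde q_A(x)=\operatorname{Tr}E_x\tilde\sigma_A$. Cofactor expansion of the minors of $A$ shows that the derivative of $\tilde\sigma_A$ in a direction $H$ is $\sum_{ij}H_{ji}b_j^\dagger\tilde\sigma_Ab_i$. In the eigenmodes of $A$, this gives
$$\partial_H\tilde q_A=\sum_Sa^S\operatorname{tr}HB_S .$$
If $A'$ belongs to the family and is diagonal in the same modes, then
$$\sum_S(p/8)^{|S|}Q_S=\sum_S(p/8)^{|S|}(1+8|S|)\,q_S\le3\tilde q_{A'} .$$
Using $a_i\le2p$ and Cauchy–Schwarz, we obtain
$$\sum_x\frac{(\partial_H\tilde q_A)^2}{\tilde q_{A'}}\le3\sum_S(32p)^{|S|}\sum_x\frac{(\operatorname{tr}HB_S)^2}{Q_S}.\tag{13}$$
The weights are summable:
$$\sum_S(32p)^{|S|}(1+|S|)^3\le\sum_{r\ge0}\frac{32^r(1+r)^3}{r!}\le C .\tag{14}$$

### 6.2 Dimension and confidence

**Proposition 9.** *Let $\varepsilon\le c\mu$ and $\delta\le1/3$. Suppose a protocol with measurements in $\mathcal D$, when given $O$, learns every $\sigma_A$ to trace distance $\varepsilon$ with probability at least $1-\delta$. Then*
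$$N\ge\frac{c\,\mu\,m^2L}{\bar g\,\varepsilon^2}.$$

*Proof.* Write $A=p(I+\alpha X)$ with $\|X\|\le1$. Below, $\alpha$ is a constant multiple of $\varepsilon/\mu$, so the hypothesis ensures $\alpha\le1/2$. We prove the two terms of $L$ separately.

*The term $m^2$.* Use Frobenius-orthonormal coordinates for $X$. The Fisher information of one shot in a direction is the variance of the derivative of $\log\tilde q_A$. This is at most its second moment. Sum (13), with $A'=A$, over the $d^2$ directions. The trace of the one-shot Fisher matrix is at most
$$3p\alpha^2\sum_S(32p)^{|S|}g_S ,$$
evaluated in the eigenmodes of $A$. Conditional Fisher informations add along an adaptive transcript. By (14), the Fisher matrix $\mathcal I$ of $N$ shots satisfies, for every $X$,
$$\mathbb E_O\operatorname{tr}\mathcal I\le CNp\alpha^2\bar g .\tag{15}$$

Give $X$ the prior $\pi\propto\phi(X)^2e^{-\kappa d\|X\|_F^2/2}$, where $\phi=(1-\|X\|)_+$. Choose the constant $\kappa$ so that $\mathbb E\|X\|\le1/2$ under the Gaussian factor alone. Under that Gaussian, $\mathbb E\phi^2\ge1/4$. Since $\phi$ is $1$-Lipschitz, the prior Fisher information is at most $32+8\kappa d^3\le C_1d^3$. For each $O$ and every bounded estimator $\hat X$, the van Trees inequality [14] states that
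$$\mathbb E\|\hat X-X\|_F^2\ge\frac{d^4}{C_1d^3+\mathbb E_\pi\operatorname{tr}\mathcal I}.\tag{16}$$

Repeat the protocol a constant number of times, and select an output within $2\varepsilon$ of a majority of the outputs. This gives error $3\varepsilon$ with failure probability at most $1/(16C_1)$. Let $\hat X$, with $\|\hat X\|\le1$, label a state of the family nearest to that output. On success, (12) gives
$$\|\hat X-X\|_F^2\le2\|\hat X-X\|_1\le\frac{168\,d\,\varepsilon}{\mu\alpha}.$$
On failure, the squared error is at most $4d$. With $\alpha=672C_1\varepsilon/\mu$, the mean squared error is at most $d/(2C_1)$. Then (16) forces $\mathbb E_\pi\operatorname{tr}\mathcal I\ge C_1d^3$. Averaging over $O$ and using (15) gives $N\ge c\mu d^4/(\bar g\varepsilon^2)$.

*The term $\log(1/\delta)$.* Let $\Sigma$ be diagonal and traceless, with entries $\pm1$. Compare $X=0$ with $X=U\Sigma U^\dagger$, where $U\in\mathrm U(d)$ is Haar-random, and take $\alpha=30\varepsilon/\mu$. By (12), the two states are more than $2\varepsilon$ apart. The relative entropy from the null transcript to each alternative transcript is therefore at least
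$$(1-2\delta)\log\frac{1-\delta}\delta\ge c\log(1/\delta).$$

For one shot, let $q_0,q_U$ be the outcome laws and $Z_0,Z_U$ the normalizations. Here $1\le Z_U\le Z_0$. Bounding a variance by a second moment gives
$$D(q_0\|q_U)\le\operatorname{Var}_{q_U}\!\Big(\frac{q_0}{q_U}\Big)\le\frac{Z_U}{Z_0^2}\sum_x\frac{(\tilde q_0-\tilde q_U)^2}{\tilde q_U}.$$
Write $\tilde q_U-\tilde q_0$ as an integral along the segment between the two matrices $A$, and apply (13). In the modes rotated by $U$,
$$D(q_0\|q_U)\le3p^2\alpha^2\sum_S(32p)^{|S|}\sum_x\frac{(\operatorname{tr}\Sigma B_S)^2}{Q_S}.$$

Fix $S\ne[d]$ and condition on the columns of $U$ indexed by $S$. The remaining randomness conjugates $B_S$ by a Haar unitary in dimension $d'=d-|S|$. It leaves $Q_S$ and $\|B_S\|_F$ unchanged. The restriction of $\Sigma$ to the complement of $S$ has trace of magnitude at most $|S|$ and squared Frobenius norm $d'$. The Haar second-moment formula gives
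$$\mathbb E(\operatorname{tr}\Sigma B_S)^2\le\frac{|S|^2(\operatorname{tr}B_S)^2}{d'^2}+\frac{2\|B_S\|_F^2}{d'}\le\frac{2(1+|S|)^3}d\|B_S\|_F^2 .$$
The last step uses $(\operatorname{tr}B_S)^2\le d'\|B_S\|_F^2$ and $d\le d'(1+|S|)$. For $S=[d]$, the matrix $B_S$ vanishes. By (14),
$$\mathbb E_O\sup_{\mathcal M\in\mathcal D}\mathbb E_U\,D(q_0\|q_U)\le Cp\alpha^2\bar g/d .$$

The null transcript does not depend on $U$. The chain rule for relative entropy therefore gives $c\log(1/\delta)\le CNp\alpha^2\bar g/d$. This is $N\ge c\mu d^2\log(1/\delta)/(\bar g\varepsilon^2)$. Since $d\ge m/4$, the two bounds prove the proposition. $\square$

*Proof of Theorem 2.* Take $\mu=1$. Proposition 9 with $\bar g\le m$ gives (d), and hence the term $m$ in every case. This already proves (a) and (b) when $G>m^2$. The other estimates of Lemma 8 give (c) and the rest of (a).

For (b), take $\mu=1/m$. Given $O$, replace the output by a nearest $\sigma_A$ in purified distance. On success, its purified error is at most $2\varepsilon$. By (12), its trace-distance error is at most $8\sqrt\mu\,\varepsilon$. For $\varepsilon\le c/\sqrt m$, this lies in the range of Proposition 9, which yields $N\ge cm^2L/(\bar g\varepsilon^2)$. Lemma 8 now gives $\bar g\le CG/m$, because $\log(2/\mu)\ge\log m$. $\square$

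## 7 Scope and implementation

Each round of the protocol diagonalizes a $2m\times2m$ matrix and solves one semidefinite program of polynomial size. We treat these steps and the gate angles as exact, and make no claim about bit complexity. Lemma 4 uses the Gaussianity of the input. The constants, especially those in the lower bound, are far from optimal.

Lemma 7 holds for every finite-outcome POVM. Theorem 2 is therefore unchanged under another fixed encoding of the modes in $m$ qubits, or when gates act on arbitrary pairs of fermionic modes. In the latter model, a sweep in a fixed basis with $k=m$ needs only $O(m)$ gates per copy. Together with the continuity bound of [3, Proposition 7.1], such sweeps give the cubic rate for covariances at a fixed distance from the boundary. The large gate cost is thus the price of uniformity near pure modes.

Three cases are not settled here. For $G<m^2$, a factor of up to $\log m$ remains between the bounds, except in case (b). The upper bound does not cover $G<8m$. Finally, mid-circuit measurements are covered by the lower bound only when the logic controlling later gates is counted in $G$; free feed-forward within a copy is a different resource.

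## AI contribution

This manuscript was prepared by an AI model. Its proofs have not been externally reviewed or formally verified.
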